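\documentclass[11pt, a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp weight ratio for the Hegselmann-Krause dynamics]
{The Hegselmann-Krause dynamics lead from a regular opinion function to an
unstable equilibrium only above a sharp weight ratio of $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which unstable equilibria of the discrete-time Hegselmann-Krause
dynamics with a continuum of agents are limits of regular opinion functions.
They are exactly those with two clusters, one of which is more than $1+\sqrt2$
times as heavy as the other. Each of them can be reached in finite time, whereas
no regular function freezes into two clusters that are more evenly balanced. In
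particular, this answers a question of Wedin and Hegarty.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A population whose members listen only to like-minded people may split into
camps which no longer talk to each other. A mathematical model of this process
should tell us not only that a split can happen, but which splits can happen.
We study this question for the bounded confidence model of Hegselmann and Krause
\cite{HK}, the \emph{HK-model}, and find that the answer changes abruptly when
the majority passes about $70.7\%$ of the population.

In the original model, finitely many agents hold real opinions, and in each
round every agent moves to the average of the opinions within distance one of
its own. To describe large populations, Blondel, Hendrickx and Tsitsiklis
\cite{BHT1,BHT2} indexed the agents by $[0,1]$. A \emph{state} is then a
non-decreasing function $x:[0,1]\to\mathbb R$, and the update rule is
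\begin{equation}\label{eq:update}
x_{t+1}(\alpha)=\frac1{|\mathcal N_t(\alpha)|}\int_{\mathcal N_t(\alpha)}x_t(\beta)\,d\beta,
\qquad
\mathcal N_t(\alpha)=\{\beta:|x_t(\beta)-x_t(\alpha)|\le1\},
\end{equation}
where $|S|$ is the Lebesgue measure of a set $S$. The update preserves the order
of the agents, and the \emph{range} $x_t(1)-x_t(0)$ never increases. Step
functions correspond to finite systems of weighted agents. A state is
\emph{regular} if its difference quotients lie between two positive constants.

An \emph{equilibrium} is a step function whose values, called \emph{clusters},
are more than one apart. Here we ignore null sets of agents. The \emph{weight}
of a cluster is the measure of the set of agents in it. An equilibrium with one
cluster is a \emph{consensus}, and a trajectory which reaches an equilibrium in
finite time is said to \emph{freeze}. As in \cite{WH}, an equilibrium is
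\emph{stable} if any two clusters $a,b$, of weights $W_a,W_b$, satisfy
\begin{equation}\label{eq:stable}
|b-a|\ge1+\frac{\min\{W_a,W_b\}}{\max\{W_a,W_b\}}.
\end{equation}
The notion goes back to \cite{BHT1}. When (\ref{eq:stable}) fails, a few agents
at the centre of mass of the two clusters would see both and draw them together.
If there are just two clusters, of weights $p\ge\frac12$ and $1-p$ and at
distance $d$, then stability means that $d\ge1/p$.

Blondel, Hendrickx and Tsitsiklis conjectured that regular states converge to
stable equilibria \cite{BHT1}. They also conjectured that a large sample from a
continuous, bounded density with connected support reaches a stable equilibrium
with probability tending to one \cite[Conjecture 1]{BHT2}. They proved that if
the range stays above two for all time, then a regular state remains regular and
its limit, if there is one, satisfies (\ref{eq:stable}). Wedin and Hegarty
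\cite{WH} gave the first example of a regular state whose range does stay above
two. They closed by asking whether consensus can still be avoided once the range
has dropped below two. Later Wedin \cite{W} proved, with computer assistance,
that linear states of range at most $5.2$, or close to $6$, reach consensus.

Below two something new happens. The agents who see everybody merge into a group
of positive weight, as observed in \cite{W}. If this group ends up more than one
away from an extreme opinion, the next update has a jump at the edge of its
field of vision.\footnote{For this reason the remark in \cite[Section 1]{WH}
that continuity is always preserved, and the corresponding assertion for weakly
regular states in \cite[Proposition 2.27]{W}, need an extra hypothesis. The
problem does not arise for symmetric states, where the group sits at the
midpoint.} Jumps cause further merging, which causes further jumps. The argument
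for stability, which needs agents between the clusters, then no longer applies.
We show that its conclusion survives until one cluster is $1+\sqrt2$ times as
heavy as the other, that is, up to $p=1/\sqrt2$. Beyond that point nothing is
left of (\ref{eq:stable}) except the trivial bound $d>1$.

\begin{theorem}\label{thm:main}
\textup{(i)} Let $x_0$ be continuous and strictly increasing, and suppose that
$x_t$ converges almost everywhere to an equilibrium other than a consensus. If
this equilibrium is unstable, or if it is reached in finite time, then it has
exactly two clusters, and one of them has weight greater than $1/\sqrt2$.

\textup{(ii)} Let $1/\sqrt2<p<1$ and $1<d\le1/p$. There is a smooth regular
state $x_0$, of range less than two, which freezes into two clusters of weights
$p$ and $1-p$ at distance $d$. Moreover, if $N$ opinions are drawn independently
from the distribution of $x_0$, then almost surely, for all large $N$, they
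freeze into two clusters whose relative weights and distance tend to these
values.
\end{theorem}

Since the dynamics commute with translations and reflections, this describes
all the unstable equilibria which are limits of regular states. The theorem is
proved in Section \ref{sect:proof}, and Section \ref{sect:discuss} lists some
questions which it leaves open.

\section{Proof of Main Theorem}\label{sect:proof}

We say that $\alpha$ \emph{sees} $\beta$ at time $t$ if
$\beta\in\mathcal N_t(\alpha)$. The endpoints of the interval
$\mathcal N_t(\alpha)$ are
\[
u_t(\alpha)=|\{x_t<x_t(\alpha)-1\}|,\qquad v_t(\alpha)=|\{x_t\le x_t(\alpha)+1\}|.
\]
A \emph{plateau} is an opinion held by a set of agents of positive measure. All
our states will be continuous at $0$ and $1$, a property which the update
preserves, and will either be continuous or have range at most two. Thus every
neighbourhood has positive measure.

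Let $F_t(\alpha)$ and $G_t(\alpha)$ be the averages of $x_t$ over $[\alpha,1]$
and $[0,\alpha]$, and let $m_t=F_t(0)=G_t(1)$ be the mean. Both functions are
continuous and non-decreasing, and
\begin{equation}\label{eq:FG}
F_t(\alpha)-m_t=\alpha\bigl(F_t(\alpha)-G_t(\alpha)\bigr),\qquad
m_t-G_t(\alpha)=(1-\alpha)\bigl(F_t(\alpha)-G_t(\alpha)\bigr).
\end{equation}
We always have $G_t(v_t(\alpha))\le x_{t+1}(\alpha)\le F_t(u_t(\alpha))$. When
the range is at most two, every agent sees agent $0$ or agent $1$, and
\begin{equation}\label{eq:short}
x_{t+1}(\alpha)=
\begin{cases}
G_t(v_t(\alpha))\le m_t,&\text{if $\alpha$ sees $0$},\\
F_t(u_t(\alpha))\ge m_t,&\text{if $\alpha$ sees $1$}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:basic}
If $x_t$ is continuous and strictly increasing, then $x_{t+1}$ is continuous,
and two distinct agents agree at time $t+1$ only if both see everybody at time
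$t$. In that case the range of $x_t$ is less than two.
\end{lemma}

\begin{proof}
The functions $u_t$ and $v_t$ are continuous. The first is strictly increasing
where it is positive, and the second where it is less than one. The average of
$x_t$ over an interval is continuous and strictly increasing in each endpoint.
\end{proof}

\subsection*{The lower bound}
Let $x_0$ be as in part (i). If the range never drops below two, then every
$x_t$ is continuous by Lemma \ref{lem:basic}, so the limit is not reached in
finite time. It is also stable, by the following argument from \cite{BHT2}. If
two clusters violate (\ref{eq:stable}), their centre of mass is at distance less
than one from both, and more than one from all other clusters. Let $U$ be a
small closed interval around it. For large $t$, every agent with opinion in $U$
moves to within $o(1)$ of the centre of mass, and so stays in $U$ for ever. By
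continuity these agents have positive measure, which contradicts convergence.

We may therefore restart the clock at the first time when the range is less than
two. The new $x_0$ is still continuous and strictly increasing, and the limit
has exactly two clusters. After a reflection, they consist of the agents in
$(0,p)$ and in $(p,1)$, where $p\ge\frac12$. Let $d>1$ be their distance and put
$q=1-p$. By monotonicity, convergence holds throughout these two intervals, so
\begin{equation}\label{eq:split}
\text{if $\alpha<p<\beta$, then $\alpha$ does not see $\beta$ when $t$ is large.}
\end{equation}
We assume that $p\le1/\sqrt2$, and must show that $d\ge1/p$ and that the system
never freezes. The idea is to find an initial interval of agents who never
merge. These will keep spreading other agents across the space between the
clusters. Put
\[
w_t=u_t(1),\qquad D_t=F_t(w_t)-G_t(w_t).
\]
The agents below $w_t$ see $0$, and hence each other. The agents above $w_t$ see
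$1$ and each other.

\begin{lemma}\label{lem:D}
No agent $\beta>p$ ever sees $0$, and $\frac12\le w_t\le p$ for all $t$. If
$w_t<p$, then $pD_t>1$. Finally, $w_0<p$.
\end{lemma}

\begin{proof}
If $\alpha$ sees $1$ at time $t$, then (\ref{eq:short}) gives
\begin{equation}\label{eq:top}
x_{t+1}(1)-x_{t+1}(\alpha)\le F_t(w_t)-m_t\le F_t(\alpha)-m_t.
\end{equation}
For $\alpha\le\frac12$ this is less than one, by (\ref{eq:FG}), so $\alpha$ sees
$1$ for ever. Symmetrically, an agent $\beta\ge\frac12$ who sees $0$ does so for
ever. The first sentence of the lemma now follows from (\ref{eq:split}).

All opinions at time $t+1$ lie in $[G_t(w_t),F_t(w_t)]$, so $D_{t+1}\le D_t$. If
$w_t<\alpha<p$, there is a time $s\ge t$ such that $\alpha$ sees $1$ at time $s$
but not at time $s+1$. By (\ref{eq:top}) and (\ref{eq:FG}),
$1<w_sD_s\le pD_t$.

At time $0$ there is a non-degenerate interval of agents who see both $0$ and
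$1$. It lies in $[0,p]$, so $w_0<p$.
\end{proof}

In particular $p>\frac12$. Whether two agents stay in contact is governed by
\[
\Phi_t(\alpha,\beta)=F_t(\alpha)-G_t(\beta).
\]

\begin{lemma}\label{lem:Phi}
Let $\alpha\le w_t\le\beta$. Then
\begin{equation}\label{eq:Phi}
\Phi_t(\alpha,\beta)\ge D_t\min\Bigl\{\frac\alpha\beta,\frac{1-\beta}{1-\alpha}\Bigr\}.
\end{equation}
If also $\alpha\ge\frac12$, then
$\Phi_{t+1}(\alpha,\beta)\le\Phi_t(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Drop the index $t$, write $\hat x=x_{t+1}$, and translate so that $G(w)=0$ and
$F(w)=D$. By monotonicity, $F(\alpha)\ge D(1-w)/(1-\alpha)$ and
$G(\beta)\le D(\beta-w)/\beta$. The difference of these bounds is affine in $w$,
and evaluating it at $w=\alpha$ and $w=\beta$ gives (\ref{eq:Phi}).

Now let $\alpha\ge\frac12$. We have $\Phi=\int\varphi x$, where $\varphi$ equals
$-1/\beta$ on $[0,\alpha)$, equals $\varphi_0=1/(1-\alpha)-1/\beta\ge0$ on
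$[\alpha,\beta]$, and equals $1/(1-\alpha)$ on $(\beta,1]$. Put
$Y=\int_\alpha^wx=-\int_0^\alpha x\ge0$. Since $\varphi$ and $x$ are both
non-decreasing, Chebyshev's inequality on $[w,1]$ gives
\begin{equation}\label{eq:before}
\int_0^1\varphi x\ge\frac Y{1-\alpha}+D\int_w^1\varphi.
\end{equation}
For $i<w$, let $e(i)=v(i)-w\in[0,1-w]$. Then
\[
0\le\hat x(i)=\frac1{v(i)}\int_w^{v(i)}x\le\frac{De(i)}w.
\]
For $j>w$, let $u^*=\max\{\alpha,u(j)\}\le w$. As $1-u^*\le\frac12\le w$,
\[
D-\hat x(j)\ge D-F(u^*)=\frac1{1-u^*}\int_{u^*}^w(D-x)\ge\frac1w\int_{u^*}^w(D-x)\ge0.
\]
Integrating over $j$ gives
$\int_w^1(D-\hat x)\ge\frac1w\int_\alpha^w(D-x)e$. Hence
\begin{equation}\label{eq:after}
\int_0^1\varphi\hat x-D\int_w^1\varphi
\le\varphi_0\Bigl(\int_\alpha^w\hat x-\int_w^1(D-\hat x)\Bigr)
\le\frac{\varphi_0}w\int_\alpha^wxe.
\end{equation}
On $[\alpha,w]$ we have $x\ge G(\alpha)=-Y/\alpha$, so the positive part of $x$
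has integral at most $Y+(w-\alpha)Y/\alpha=wY/\alpha$ there. The right-hand side
of (\ref{eq:after}) is therefore at most
$\varphi_0(1-w)Y/\alpha\le Y/(1-\alpha)$. Comparison with (\ref{eq:before})
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:contact}
If $\alpha<\beta<p$, $\alpha\ge p\beta$ and $1-\beta\ge p(1-\alpha)$, then
$\alpha$ sees $\beta$ at all times.
\end{lemma}

\begin{proof}
Suppose this fails at time $t$. Then $\alpha$ does not see $1$, while $\beta$
does not see $0$ and so sees $1$. Thus $\alpha\le w_t\le\beta<p$. By
(\ref{eq:short}), (\ref{eq:Phi}) and Lemma \ref{lem:D},
\[
x_{t+1}(\beta)-x_{t+1}(\alpha)\ge\Phi_t(\alpha,\beta)\ge pD_t>1.
\]
By induction $\beta$ sees $1$ at all later times, contrary to (\ref{eq:split}).
\end{proof}

The agents who never merge will be those below
\[
\sigma_*=\max\{\tfrac12,\,1-q/p\}<p.
\]
Note that $\sigma_*\ge\frac12\ge p^2$ and $q\ge p(1-\sigma_*)$.

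\begin{lemma}\label{lem:sigma}
The agent $\sigma_*$ never sees $1$. If $w_t<p$, then
$\Phi_t(\sigma_*,v_t(\sigma_*))>1$.
\end{lemma}

\begin{proof}
For the first statement it suffices, by (\ref{eq:top}) and (\ref{eq:split}), to
show that $F_t(\sigma_*)-m_t\le1$ for all $t$. This is clear from (\ref{eq:FG})
if $\sigma_*=\frac12$, so let $\sigma_*=1-q/p$. For $\beta\in[\sigma_*,p]$ put
\[
\alpha(\beta)=\sigma_*-\frac{\sigma_*}{1-\sigma_*}(p-\beta),
\]
which runs from $p\sigma_*$ to $\sigma_*$. The inequalities $\alpha\ge p\beta$
and $1-\beta\ge p(1-\alpha)$ hold at $\beta=p$. At $\beta=\sigma_*$ the first is
an equality, and the second reads $q/p\ge2pq$, which is true because
$2p^2\le1$. By linearity they hold throughout, and Lemma \ref{lem:contact} gives
$x_t(\beta)\le x_t(\alpha(\beta))+1$ for $\sigma_*\le\beta<p$. Translating so
that $x_t(0)=0$ and integrating, we get
\[
(1-\sigma_*)F_t(\sigma_*)\le(p-\sigma_*)+(1-\sigma_*)G_t(\sigma_*)+2q.
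\]
Hence $F_t(\sigma_*)-G_t(\sigma_*)\le1+p$, and
\[
F_t(\sigma_*)-m_t\le\sigma_*(1+p)=1+\frac{2p^2-1}p\le1.
\]

In particular $\sigma_*\le w_s$ for all $s$. For the second statement, put
$v=v_t(\sigma_*)$. Lemma \ref{lem:contact} shows that $v\ge p$. If $v=p$, then
$\Phi_t(\sigma_*,v)\ge pD_t>1$. Suppose that $v>p$ and
$\Phi_t(\sigma_*,v)\le1$. By Lemma \ref{lem:Phi}, $\Phi_s(\sigma_*,v)\le1$ for
all $s\ge t$. If $\sigma_*$ sees every $\beta\in(\sigma_*,v)$ at time $s$, as it
does at time $t$, then for each such $\beta$
\[
x_{s+1}(\beta)-x_{s+1}(\sigma_*)\le F_s(\sigma_*)-G_s(v)\le1.
\]
So it sees all of them for ever, again contrary to (\ref{eq:split}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We show by induction that the following hold for every $t$.
\begin{description}
\item[I] $w_t<p$.
\item[II] $x_t$ is strictly increasing on $[0,\sigma_*]$.
\item[III] $x_t$ takes every value in $(x_t(0)+1,\,x_t(\sigma_*)+1)$.
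\end{description}
They hold for $t=0$ by Lemmas \ref{lem:D} and \ref{lem:sigma}. Assume them at
time $t$. By II and III, $v_t$ is strictly increasing on $[0,\sigma_*]$, and by
II, $G_t$ is strictly increasing on $[0,1]$. Since $x_{t+1}=G_t\circ v_t$ on
$[0,\sigma_*]$, we obtain II at time $t+1$.

An agent whose opinion $y$ lies in the interval in III moves to
$F_t(|\{x_t<y-1\}|)$. By II this is a continuous function of $y$, with limits
$m_t$ and $F_t(\sigma_*)$ at the two ends. So $x_{t+1}$ takes every value in
$(m_t,F_t(\sigma_*))$. By (\ref{eq:FG}) and Lemma \ref{lem:sigma},
\[
m_t<G_t(w_t)+1\le x_{t+1}(0)+1,\qquad
x_{t+1}(\sigma_*)+1=G_t(v_t(\sigma_*))+1<F_t(\sigma_*).
\]
This proves III at time $t+1$. It also shows that all opinions slightly below
$x_{t+1}(0)+1$ are held. Their holders see both $0$ and $1$, so they lie in
$[0,p]$, and I follows.

Since I holds for all $t$, the system never freezes. Moreover $w_t\to p$ by
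(\ref{eq:split}), so $D_t\to d$, and Lemma \ref{lem:D} gives $pd\ge1$.
\end{proof}

\subsection*{The construction}
Now fix $p>1/\sqrt2$ and $d\in(1,1/p]$. The plan is to bury a small plateau deep
inside the heavier of two clusters which start at a stable distance. A light
group of agents, held at distance one from the heavier cluster, then slowly
draws the clusters together. While their distance is still stable, the plateau
opens a gap which removes every agent who sees both clusters. After that the
light group can go on pulling until the distance is $d$. Slow motion driven by
light groups is familiar from \cite{BHT2,K,WH2}.

We first describe an idealised trajectory, in which we may choose whether agents
at distance exactly one see each other. We then imitate it by a true trajectory
of step functions, and finally by a regular one.

Put $q=1-p$ and $\sigma_*=1-q/p$. Choose $\sigma\in(\frac12,\sigma_*)$ so close
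to $\sigma_*$ that, with $\mu=p-\sigma>q^2/p$,
\begin{equation}\label{eq:choice}
(1-\sigma)^2<q\sigma,\qquad \sigma_*-\frac{q\mu^2}{p^2}<\sigma,\qquad
\frac\mu{q(1-\sigma)}<\frac\sigma{p^2}.
\end{equation}
This is possible because all three hold at $\sigma=\sigma_*$. There the first is
equivalent to $2p^2>1$, and the third to $p^2+p>1$.

For a small $\nu>0$, let $c=p+\nu$, and partition the agents into
$A=[0,\sigma)$, $M=[\sigma,p)$, $C=[p,c)$ and $B=[c,1]$. From now on $F_t$,
$G_t$ and $m_t$ refer to the idealised states $y_t$, and we write
\[
a_t=G_t(p),\qquad h_t=G_t(c),\qquad b_t=F_t(p),\qquad d_t=b_t-a_t.
\]
Let $y_0$ take the values $\nu$, $1$, $1+\nu$ and $R$ on $A$, $M$, $C$ and $B$,
and define
\begin{equation}\label{eq:ideal}
y_1=\begin{cases}
a_0&\text{on }[0,k_0),\\ h_0&\text{on }[k_0,\sigma),\\ m_0&\text{on }M,\\
F_0(k_0)&\text{on }C,\\ F_0(\sigma)&\text{on }B,
\end{cases}
\qquad\quad
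y_{t+1}=\begin{cases}
a_t&\text{on }[0,k_t),\\ h_t&\text{on }[k_t,p),\\
F_t(k_t)&\text{on }C,\\ b_t&\text{on }B
\end{cases}
\quad(t\ge1).
\end{equation}
Thus $k_t$ is the lowest agent seen by $C$ at time $t$. The numbers $R$ and
$k_t$ are determined by
\begin{equation}\label{eq:control}
F_0(\sigma)=m_0+1,\qquad F_t(k_t)=h_t+1.
\end{equation}
The intervals $K_t=[k_{t-1},k_t)$, where $k_{-1}=0$, will be called
\emph{blocks}.

\begin{lemma}\label{lem:ideal}
For suitable, arbitrarily small $\nu$, the recursion can be continued up to a
first $n\ge2$ with $d_n\le d$, and $k_{n-1}$ can then be strictly increased so
that $d_n=d$. Make this change, define $y_{n+1}$ using $k_n=p$, and put
$y_t=y_{n+1}$ for $t>n+1$. Then, for some $T$ with $2\le T\le n-3$:
\begin{enumerate}
\item[(a)] $0<k_0<\dots<k_n=p$, no $k_t$ equals $\sigma$, and $k_2<\sigma$;
\item[(b)] $1+\nu<R<2$, $h_0<m_0<1$, and $b_t-h_t>1$ for $1\le t\le n$;
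\item[(c)] $b_t-m_t>1$ for $1\le t\le T+1$;
\item[(d)] the solution $\kappa$ of $F_T(\kappa)=a_T+1$ lies in the interior of
a block $P\subset M$;
\item[(e)] $F_{t+1}(k_t)>a_{t+1}+1$ for $T\le t<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compute the first steps at $\nu=0$, where $h_t=a_t$. Strict inequalities will
then persist for small $\nu$. We find
\[
m_0=\frac{1-\sigma}\sigma<1,\qquad R=1+\frac{(1-\sigma)^2}{q\sigma}\in(1,2),\qquad
a_0=\frac\mu p<a_1<m_0,\qquad m_1=m_0-\frac{\mu^2}p.
\]
Since $F_0(0)<a_0+1<F_0(\sigma)$, we have $0<k_0<\sigma$. Next,
$F_1(k_0)<m_0/(1-k_0)=a_0+1<a_1+1<b_1$, so $k_0<k_1<p$. The state $y_2$ is
obtained by averaging $y_1$ over $[0,p)$. So $a_2=a_1$ and $F_2<F_1$ on $(0,p)$,
whence $k_2>k_1$. Finally,
\begin{equation}\label{eq:start}
pd_2=pd_1=b_1-m_1=1+\frac{\mu^2}p>1,\qquad
k_2=1-qd_2=\sigma_*-\frac{q\mu^2}{p^2}<\sigma.
\end{equation}

Now let $\nu>0$ be small. Implied constants will not depend on $\nu$ or $t$. Put
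\[
e_t=h_t-a_t,\qquad\delta_t=h_{t-1}-a_t,\qquad g_t=h_t-h_{t-1},\qquad\tau_t=p-k_t.
\]
For $t\ge1$ we have $e_t=\nu(1+\delta_t)/c$ and $\delta_{t+1}=e_tk_t/p$, and
also $-1<\delta_1<0$. By induction, $e_t$, $\delta_t$ and
$g_t=(\nu-p\delta_t)/c$ lie in $(0,\nu/p)$ for $t\ge2$. As long as $d_t>d$, we
have $m_t<h_t+1<b_t$, so $k_t$ exists in $(0,p)$.

Suppose that $t\ge2$ and $k_t>k_{t-1}$, and put $f_t=F_t(k_t)-h_{t-1}$. Since
$y_t=h_{t-1}$ on $[k_t,p)$, we have $q(b_t-F_t(k_t))=\tau_tf_t$. Then
(\ref{eq:ideal}) gives
\begin{align}
d_{t+1}&=d_t-\frac{e_t\tau_t}p-\frac\nu q\bigl(b_t-F_t(k_t)\bigr),\label{eq:d}\\
F_{t+1}(k_t)&=F_t(k_t)-\frac{\tau_t}{q+\tau_t}\Bigl(\frac{\nu f_t}q-g_t\Bigr).\label{eq:F}
\end{align}
By (\ref{eq:control}), $f_t=1+g_t$. As $\nu<q<p$, the last bracket in
(\ref{eq:F}) lies in $(0,\nu/q)$. So $F_{t+1}(k_t)<h_t+1<h_{t+1}+1$, and hence
$k_{t+1}>k_t$. With $\gamma=q/p^2+1/q$, we also get
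\begin{equation}\label{eq:tau}
\tau_t=\frac{q(d_t-1-e_t)}{1+g_t},\qquad
q(d_t-d_{t+1})=\gamma\nu\tau_t+O(\nu^2).
\end{equation}
Thus $d_t$ falls by an amount of order $\nu$ at each step, and $n$ exists.

For each $t\ge2$, these formulas express $k_t$ and $d_t$ as rational functions
of $\nu$, whose values at $\nu=0$ are the numbers $k_2<\sigma$ and $d_2>d$ in
(\ref{eq:start}). Excluding countably many $\nu$, we may assume that
$k_t\ne\sigma$ and $d_t\ne d$ for all $t$. Identity (\ref{eq:d}) remains valid
when $k_{n-1}$ is increased. It shows that $d_n$ then increases, with positive
derivative, and tends to $d_{n-1}>d$ as $k_{n-1}\to p$. So we can arrange that
$d_n=d$. This gives (b), and also (a), since
$\tau_{n-1}\le q(d-1)+O(\nu)<\mu$.

Choose $\tau\in(q^2/p,\mu)$, independently of $\nu$, so that
$\xi=(q+\tau)/(p\gamma\tau)$ is not an integer. Let $T$ be the first index with
$\tau_T\le\tau$. As $\tau_2>\mu>\tau>q(d-1)$, both $T$ and $n-T$ tend to
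infinity as $\nu\to0$, and $\tau_T=\tau+O(\nu)$. Then
$d_{T+1}=1+\tau/q+O(\nu)>1/p$, and (c) follows because $b_t-m_t=pd_t$.

For $3\le t\le n-2$ we have $e_t=\nu/p+O(\nu^2)$ and
$g_t=\nu\tau_{t-1}/p^2+O(\nu^2)$. So for $t$ near $T$ both change by only
$O(\nu^2)$ per step, and (\ref{eq:tau}) gives
\[
k_T-k_{T-j}=j\gamma\tau\nu+O(\nu^2)\qquad\text{for each fixed }j.
\]
On $[\kappa,k_T]$ the function $F_T$ increases by $e_T$, and its derivative is
$(F_T(\alpha)-y_T(\alpha))/(1-\alpha)=(1+O(\nu))/(1-\alpha)$. So
$k_T-\kappa=(q+\tau)\nu/p+O(\nu^2)$. With $j=\lfloor\xi\rfloor$ we conclude that
$\sigma<k_{T-j-1}<\kappa<k_{T-j}$, which is (d).

Finally, (\ref{eq:F}) gives $F_{t+1}(k_t)\ge h_t+1-\nu\tau_t/(q(q+\tau_t))$.
This is also true for the modified $k_{n-1}$, because the excess of $f_t$ over
$1+g_t$ enters the right-hand side of (\ref{eq:F}) with a coefficient of at
least $1-\nu/q>0$. For $t\ge T$ we have $k_t>\sigma$, so
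\[
F_{t+1}(k_t)-a_{t+1}-1\ge\frac{e_tk_t}p-\frac{\nu\tau_t}{q(q+\tau_t)}
\ge\nu\Bigl(\frac\sigma{pc}-\frac\mu{q(1-\sigma)}\Bigr).
\]
By (\ref{eq:choice}) this is positive for small $\nu$, which proves (e).
\end{proof}

Fix such a $\nu$, and a closed interval $J=[\kappa-r,\kappa+r]$, $r>0$, in the
interior of $P$. Note that $y_{n+1}$ is the equilibrium we are aiming for. Note
also that, for $t\ge1$, the values of $y_t$ lie in $(0,1)$ on $[0,p)$ and in
$(1,2)$ on $[p,1]$.

For $C$ to see only part of a cluster, that cluster must have some width. The
width will be maintained by very light agents at distance one from it, who must
in turn have been kept apart at the previous step. This is a discrete version of
the stretching which underlies the example in \cite{WH}.

\begin{lemma}\label{lem:finite}
For all small $\eps>0$ there is a step function $z_0$, whose trajectory $(z_t)$
under \textup{(\ref{eq:update})} has the following properties. No two values of
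any $z_t$ differ by exactly one. The state $z_{n+1}$ has two clusters, of weights
$p$ and $q$, at distance $d$. On a neighbourhood of $J$ the function $z_0$ is
constant, with a value at distance less than one from all its other values.
Finally, $\|z_t-y_t\|_1\to0$ as $\eps\to0$, for every $t$.
\end{lemma}

\begin{proof}
We describe $z_0$ as a finite system of weighted \emph{particles}, each labelled
\emph{left} or \emph{right}. The \emph{heavy} particles are the blocks, which
are left, and $C$ and $B$, which are right. The block containing $\sigma$ is cut
there into two particles $K^-$ and $K^+$, which are listed in this order
wherever the block is mentioned. By (a), it is not $K_0$, $K_1$ or $K_2$. All
other particles are called \emph{markers}.

\emph{Step 1: Strings.} A \emph{string} is a list of particles. It is
\emph{realised with spacing $s$} if, for some base point $y$, the particle in
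place $i$ has opinion $y+is$ if it is left and $y+1+is$ if it is right. For
small $s>0$, a left and a right member then see each other exactly when the
right one comes first.

Suppose a string has left members $X_1,\dots,X_i$ and right members
$Y_1=C,Y_2,\dots,Y_j$, in order. Its \emph{predecessor} with head $K$ is the
string
\[
K,\ \ Y_1,\lambda_1,Y_2,\dots,\lambda_{j-1},Y_j,\ \ X_1,\rho_1,X_2,\dots,\rho_{i-1},X_i,
\]
where the $\lambda$'s are new left markers and the $\rho$'s are new right
markers. When it is realised, every $X$ sees every $Y$. The neighbourhoods of
two consecutive $X$'s, or of two consecutive $Y$'s, differ only by the marker
between them.

Let $S_{n-1}=(K_{n-1},C,K_n)$. For $t=n-2,\dots,1$, let $S_t$ be the predecessor
of $S_{t+1}$ with head $K_t$. Append $B$ to $S_1$, and cut the result just after
$K^-$ into two strings $S_1'$ and $S_1''$. The left members of $S_1''$, which
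include $P$, are called \emph{middle} particles. Let $S_0$ be the predecessor of
$S_1'$ with head $K_0$.

\emph{Step 2: The initial state.} Realise $S_0$ with base point $\nu$ and
spacing $\eps$. Place the right members of $S_1''$, in order, at
$R+\eps,R+2\eps,\dots$. For each midpoint $y$ between two consecutive ones, put
a new left marker at $y-1$, and call these markers \emph{companions} of $K^-$.
Place the middle particles, in order, at $1+\eps,1+2\eps,\dots$. For each
midpoint $y$ between two consecutive ones, put a new right marker at $y+1$ if
$y$ is below $P$, and a new left marker at $y-1$ if $y$ is above $P$.

As $\eps\to0$, these opinions tend to the seven numbers
\[
0<\nu<R-1<1<1+\nu<R<2.
\]
So for small $\eps$ the neighbourhoods at time $0$ do not depend on $\eps$, and
no distance is exactly one. The particle $P$ sees everybody. Two consecutive
left members, or right members, of $S_1'$ or of $S_1''$ have neighbourhoods
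which differ by one marker.

The weight of a heavy particle is its length. The markers introduced in $S_t$,
$t\ge1$, have weights which are constant multiples of $\eps$. Those introduced
in $S_0$ or in this step have weights which are constant multiples of $\eps^2$.
The constants are chosen in Step 4. We change the weight of $B$ by $O(\eps)$ so
that the left and right totals are in the ratio $p:q$, and then normalise.

\emph{Step 3: The intended neighbourhoods.} At time $0$ these are the true ones.
For $t\ge1$ we intend all left particles to see each other, and likewise all
right particles. The intended contacts between left and right are as follows.
For $1\le t<n$ they are those prescribed by the order in $S_t$, and for $t\ge n$
there are none. In addition, the right markers introduced in $S_0$ see the
middle particles at time $1$, and the companions have the same neighbours as
$K^-$ for all $t\ge1$.

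Define $z_t$ by averaging over the intended neighbourhoods, and allow
$R,k_0,\dots,k_{n-1}$ to vary near their values in Lemma \ref{lem:ideal}. Every
neighbourhood contains a heavy particle, so the opinions are smooth functions of
these parameters and of $\eps$, including at $\eps=0$. There the heavy particles
follow (\ref{eq:ideal}). At $\eps=0$ and the original parameters, the left and
right members of $S_t$, $2\le t<n$, are at $h_{t-1}$ and $h_{t-1}+1$ at time
$t$. At time $1$, those of $S_1'$ are at $h_0$ and $h_0+1$, and those of $S_1''$
are at $m_0$ and $m_0+1$.

\emph{Step 4: Realising the strings.} Put $\eps_1=\eps^2$, and $\eps_t=\eps$ for
$t\ge2$. Let $K_t^\circ$ be the particle just before $C$ in $S_t$. We impose the
$n+1$ equations
\begin{gather*}
z_1(B)-z_1(K_n)=1+\eps_1,\qquad
z_t(C)-z_t(K_t^\circ)=1+\eps_t\quad(1\le t<n),\\
z_{n+1}(B)-z_{n+1}(K_0)=d.
\end{gather*}
At $\eps=0$ their left-hand sides are $F_0(\sigma)-m_0$,
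$F_{t-1}(k_{t-1})-h_{t-1}$ and $d_n$, so the original parameters solve them.
Since $y_t$ depends only on $R,k_0,\dots,k_{t-1}$, the Jacobian with respect to
$(R,k_0,\dots,k_{n-1})$ is triangular. Its diagonal entries are
$|B|\sigma/(1-\sigma)$, the derivatives $F_{t-1}'(k_{t-1})$, and
$\partial d_n/\partial k_{n-1}$, all of which are positive. For any choice of
the marker constants, the implicit function theorem gives a solution for small
$\eps$, within $O(\eps)$ of the original parameters.

Now take two consecutive left members, or right members, of one of the strings
$S_1'$, $S_1''$, $S_2,\dots,S_{n-1}$, and let $t$ be its index. At time $t-1$
their neighbourhoods differ by one marker, introduced for this pair alone, of
weight $\omega\eps_t$ say. The only exception is the pair $K^-,K^+$ with $t=2$,
for which there is an additional difference of weight $O(\eps^2)$. Adding a
particle of weight $W'$ and opinion $y'$ to a set of weight $W$ and mean $y$
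changes the mean by $W'(y'-y)/(W+W')$. In our case either the later member of
the pair sees an extra marker above the mean, or the earlier one sees an extra
marker below it, and $|y'-y|/W$ has a positive limit $L$ which is independent of
the marker constants. So at time $t$ the later member exceeds the earlier by
$(L\omega+o(1))\eps_t$. Choose $\omega$ so that $L\omega$ is the difference
between their places in the string.

Our equations fix the distance between one left and one right member of each
string. Hence each string is realised at its time $t$ with spacing $\eps_t$, up
to errors $o(\eps_t)$.

\emph{Step 5: The intended neighbourhoods are the true ones.} We use induction
on $t\ge1$, so we may assume that the initial order of the particles is weakly
preserved up to time $t$. In the limit $\eps\to0$, the left opinions lie in
$(0,1)$ and the right opinions in $(1,2)$. So only pairs consisting of a left
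and a right particle need checking. Pairs within one string were settled in
Step 4.

Let $t<n$. A left particle which is outside $S_t$ and is not a companion started
below the first member of $S_t$. That member does not see $C$, the lowest right
particle. So such a particle sees no right particle, as intended.

For $t\ge2$ the companions coincide with $K^-$. If $2\le t<n$, a right particle
outside $S_t$ did not see the first member of $S_t$, which is heavy, at time
$t-1$. Its limiting opinion therefore exceeds $F_{t-1}(k_{t-1})=h_{t-1}+1$, and
it sees no left particle. At time $n$ every right particle has limiting opinion
above $h_{n-1}+1$, because we increased $k_{n-1}$. So the two sides are
separated from then on.

It remains to finish the case $t=1$. The limiting distance between a left and a
right particle, one in $S_1'$ and the other in $S_1''$, is $1\pm(m_0-h_0)$, with
the intended sign. The companions have limiting opinion $h_0$ and are not below
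$K^-$, so they see just the same right particles as $K^-$. The right markers
introduced in $S_0$ saw $K^-$ but not $K_1$, so their limiting opinions lie
strictly between $h_0+1$ and $m_0+1$. The markers which started near $2$ did not
see $K^+$, so their limiting opinions exceed $m_0+1$. All of this agrees with
Step 3.

In every case the distance differs from one. The other assertions of the lemma
are immediate from the construction.
\end{proof}

Say that a state has a \emph{tie} if two of its plateaus differ by exactly one.
Among states with values in a fixed bounded interval,
\begin{equation}\label{eq:cont}
\text{the update is continuous in $L^1$ at every state $x$ without a tie.}
\end{equation}
Indeed, monotone functions which converge in $L^1$ converge almost everywhere.
For almost every $\alpha$, neither of $x(\alpha)\pm1$ is a plateau, so dominated
convergence applies to the numerator and denominator in (\ref{eq:update}).
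Related statements for the uniform norm appear in \cite{BHT1,W}. Closeness in
$L^1$ says nothing about the few agents between the clusters, and it is to
remove these that we use the plateau.

\begin{lemma}\label{lem:cut}
There is an $\eta>0$ with the following property. Suppose that every agent in
$J$ sees everybody in the state $x_0$, and that $\|x_t-y_t\|_1<\eta$ for
$t\le n+2$. Then $x_{n+3}$ is an equilibrium with two clusters. If moreover
$x_0$ is continuous and strictly increasing, then no $x_t$ has a tie.
\end{lemma}

\begin{proof}
It suffices to take a sequence of such trajectories with $\eta\to0$, and to
prove the conclusions far along the sequence. The range is at most two, so
(\ref{eq:short}) applies, and all opinions lie in $[-o(1),2+o(1)]$. Averages of
$x_t$ and $y_t$ over intervals of length bounded below differ by $o(1)$. We
write $X\prec Y$ if $Y-X$ is eventually bounded below by a positive constant,
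uniformly over the agents concerned.

The agents in $J$ agree from time $1$ on. Let $\mathcal L$ be the set of agents
$\alpha$ with $x_T(\alpha)\le x_T(\kappa)+1$, and let $\mathcal R$ be its
complement. Then $u_T\le\kappa-r$ on $\mathcal L$ and $u_T\ge\kappa+r$ on
$\mathcal R$. By the definition of $\kappa$,
\[
x_{T+1}|_{\mathcal L}\prec a_T+1\prec x_{T+1}|_{\mathcal R}.
\]
Suppose that $a_t+1\prec x_{t+1}|_{\mathcal R}$, where $T\le t\le n$. As
$y_{t+1}=a_t$ on $[0,k_t)$, we have $u_{t+1}\ge k_t-o(1)$ on $\mathcal R$, and
so $x_{t+2}|_{\mathcal R}\ge F_{t+1}(k_t)-o(1)$. By (e) the supposition
propagates up to $t=n$, where it gives $x_{n+2}|_{\mathcal R}\ge b_n-o(1)$.

On $\mathcal L$ we have $u_{T+1}=o(1)$, since $y_{T+1}\ge a_T$. So, by (c),
\[
x_{T+2}|_{\mathcal L}\le m_{T+1}+o(1)\prec b_{T+1}-1.
\]
Whenever $x_t|_{\mathcal L}\prec b_{t-1}-1$ with $t\le n$, we have
$v_t\le c+o(1)$ on $\mathcal L$, and hence
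$x_{t+1}|_{\mathcal L}\le h_t+o(1)\prec b_t-1$ by (b). This takes us to time
$n+1$, when $v_{n+1}\le p+o(1)$ on $\mathcal L$. So
$x_{n+2}|_{\mathcal L}\le a_n+o(1)$.

As $b_n-a_n=d>1$, the sets $\mathcal L$ and $\mathcal R$ are more than one apart
at time $n+2$. Both have positive measure, since $x_{n+2}$ is close to
$y_{n+2}$. Each spans less than one, so each collapses to a cluster at the next
step. There are no ties from time $n+2$ on.

Now let $x_0$ be continuous and strictly increasing. By Lemma \ref{lem:basic},
$x_1$ is continuous and its only plateau is at $m_0+o(1)\prec1$. So $x_0$ and
$x_1$ have no ties, and the following statement holds for $t=1$.
\begin{quote}
$(\mathrm H_t)$ For every $\delta>0$, eventually $x_t$ is continuous at each
$\alpha\in[0,p-\delta]$, and has no plateau at $x_t(\alpha)\pm1$ for any such
$\alpha$.
\end{quote}
Assume $(\mathrm H_t)$ for some $t\le n$. Then $u_t$ and $v_t$, and hence
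$x_{t+1}$, are eventually continuous at each point of $[0,p-\delta]$. Suppose
that $x_{t+1}$ has a plateau in $[m_t+\delta,b_t-\delta]$. By (\ref{eq:short}),
its holders share a value $u$ of $u_t$, and $u\in[\delta',p-\delta']$ for some
$\delta'>0$ depending only on $\delta$. As $x_t$ is continuous at $u$, they all
had the opinion $x_t(u)+1$ at time $t$, contrary to $(\mathrm H_t)$.

So every plateau of $x_{t+1}$ is either at most $m_t+o(1)$ or at least
$b_t-o(1)$. Those of the first kind are $\prec b_t-1$. For $t\le T+1$ this is
(c). For larger $t$ their holders lie in $\mathcal L$, because $m_t<a_t+1$, and
our bound on $\mathcal L$ applies. As $1<b_t<2$, it follows that $x_{t+1}$ has
no tie. Finally, for $\alpha\le p-\delta$ we have
$-o(1)\le x_{t+1}(\alpha)\le h_t+o(1)\prec b_t-1$. Thus
$x_{t+1}(\alpha)-1$ is below all opinions, and $x_{t+1}(\alpha)+1$ lies between
the two kinds of plateau. This proves $(\mathrm H_{t+1})$ and completes the
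induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $z_0$ from Lemma \ref{lem:finite} with $\|z_t-y_t\|_1<\eta$ for $t\le n+2$.
Let $I$ be a closed interval which contains the values of $z_0$ in its interior,
and whose points are all at distance less than one from $z_0(\kappa)$. Among the
states with values in $I$, let $\mathcal U$ be a small open $L^1$-ball around
$z_0$. By monotonicity, its members are uniformly close to $z_0$ on $J$.
Together with (\ref{eq:cont}), this shows that they all satisfy the hypotheses
of Lemma \ref{lem:cut}. For $x_0\in\mathcal U$, let $\Psi(x_0)$ be the pair
consisting of the weight of the left cluster of $x_{n+3}$ and the distance
between its clusters. By (\ref{eq:cont}) and Lemma \ref{lem:cut}, $\Psi$ is
continuous at every regular state in $\mathcal U$.

Let $z^{\omega,\theta}$ be obtained from $z_0$ by rescaling the left and right
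weights to have totals $\omega$ and $1-\omega$, and multiplying all opinions by
$\theta$. For $(\omega,\theta)$ near $(p,1)$ it lies in $\mathcal U$, and its
particles have the same neighbourhoods as before at all times, with no ties. So
$\Psi$ is continuous there too, and
$\Psi(z^{\omega,\theta})=(\omega,\theta\Delta(\omega))$, where $\Delta$ is
continuous and $\Delta(p)=d$. Choose a small closed rectangle $Q$ centred at
$(p,1)$, much narrower in $\omega$ than in $\theta$. Then each coordinate of
$\Psi(z^{\omega,\theta})-(p,d)$ is negative on one of the corresponding sides of
$Q$ and positive on the opposite side.

Convolve the distribution of $z^{\omega,\theta}$ with a narrow smooth kernel,
and mix in a small amount of the uniform distribution on $I$. The result has a
smooth positive density on $I$, so its quantile function $x^{\omega,\theta}$ is
smooth and regular. It depends continuously on $(\omega,\theta)$, and tends to
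$z^{\omega,\theta}$ in $L^1$, uniformly on $Q$, as the smoothing is removed. By
compactness, if the smoothing is slight enough then
$x^{\omega,\theta}\in\mathcal U$, and the continuous map
$(\omega,\theta)\mapsto\Psi(x^{\omega,\theta})-(p,d)$ has the same signs on the
sides of $Q$. By the Poincar\'e-Miranda theorem, a continuous map with these
signs has a zero in $Q$. This gives the required $x_0$.

A sample of $N$ opinions from the distribution of $x_0$ defines a step function
with values in $I$. By the Glivenko-Cantelli theorem it tends to $x_0$ in $L^1$
almost surely. The last assertion follows because $\mathcal U$ is open and
$\Psi$ is continuous at $x_0$.
\end{proof}

\section{Discussion}\label{sect:discuss}

The two halves of the proof meet at the same agent, $1-q/p$. Informally, a
plateau has to reach down to this agent if it is to empty the space between two
clusters which are still at a stable distance. The agent must therefore see
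everybody at some time, and later lose sight of the minority. Our construction
achieves this with groups at $0$, $1$ and $R$, where $R$ is close to
$1+q/(p(p-q))$. This fits inside a range of two exactly when $2p^2>1$.

Theorem \ref{thm:main}(i) assumes convergence to an equilibrium, and says
nothing about finite samples. Suppose that a regular state tends to two clusters
with larger weight $p\le1/\sqrt2$ and with $d>1/p$. Does a large sample reach a
stable equilibrium with high probability? The continuum system never freezes in
this case, so an approximation over a bounded time is not enough.

For $p>1/\sqrt2$ we have not determined which distances $d>1/p$ can be reached
in finite time. Lemma \ref{lem:basic} shows that $d<2$ is necessary.

Finally, our examples are very close to step functions. They do not bear on the
case of uniformly distributed opinions, and it would be interesting to know
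whether a unimodal density can lead to an unstable equilibrium.

\end{document}
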